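# Sparse Linear Bandits with Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

For sparse linear bandits with a well-conditioned exploration distribution, Hao, Lattimore and Wang (2020) proved regret bounds $\Omega(s^{1/3}n^{2/3})$ and $\tilde O(s^{2/3}n^{2/3})$ in the data-poor regime, and conjectured that the upper bound is loose. The known counterexample uses exponentially many actions. We show that $\tilde\Omega(s^{2/3}n^{2/3})$ regret is unavoidable with only $4d$ actions in dimension $d$, four times the number needed to span. More generally, with $K$ actions the minimax regret is
$$\min\Big\{n,\ \sqrt{dn\min(s,\log K)},\ C_{\min}^{-1/3}s^{2/3}n^{2/3}\Big\},$$
up to logarithmic factors and, in the middle term only, a factor $s^{\varepsilon}$ for any fixed $\varepsilon>0$. The proof hides the parameter on a critical random tree and extends the second moment method to adaptive sampling from a random dictionary. We also show that the conjectured exponent $1/3$ is correct when there are polynomially many actions and the optimal one is $s$-sparse.

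## 1 Introduction

A linear bandit usually becomes easier when it has few actions. In dimension $d$, the regret after $n$ rounds is of order $d\sqrt n$ in general, and about $\sqrt{dn\log K}$ with $K$ actions. If the parameter is $s$-sparse, a small action set likewise reduces $\sqrt{sdn}$ to $\sqrt{dn\log K}$ (Lattimore and Szepesvári, 2020, Chapters 22–24). In both cases a union bound over parameters is replaced by one over actions.

These bounds are vacuous when $n\le d$. Hao et al. (2020) showed that regret $\tilde O(s^{2/3}n^{2/3})$ is still possible if some distribution over the actions has a well-conditioned second moment matrix. Their lower bound is $\Omega(s^{1/3}n^{2/3})$, and their Remark 4.5 proposes to close the gap from above. Jang et al. (2022) closed it from below, with exponentially many actions. This leaves the conjecture open for every action set small enough to list. It is plausible there, since replacing one factor $s$ by $\log K$ in $(s^2n^2)^{1/3}$ gives exactly the conjectured exponent. We show that no such saving is available in general.

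**Contributions.** The main result is a lower bound that depends on the number of actions (Theorem 3.2). With $K=4d$ it already gives $\tilde\Omega(C_{\min}^{-1/3}s^{2/3}n^{2/3})$ in high dimension. It holds for every horizon and nearly matches the minimum of the known upper bounds (Corollary 4.1). It therefore also addresses the question of Hao et al. (2020) about the role of $C_{\min}$ in the data-rich regime: $C_{\min}$ determines where that regime begins, and has no polynomial effect inside it. Finally, we find the rate when the optimal action has at most $b$ nonzero entries (Theorem 5.1). The factor $s^2$ then becomes $\min(s^2,b\log K)$. In particular, thinning out the earlier hard instances cannot give our lower bound.

*Table 1: Regret bounds when $C_{\min}\ge\kappa$, without logarithms of $d$ and $n$ and without the cap at $n$.*

| **Upper bound** | Regret | Actions |
|---|---|---|
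| Abbasi-Yadkori et al. (2012) | $\sqrt{sdn}$ | any |
| Phased elimination | $\sqrt{dn\log K}$ | $K$ |
| Hao et al. (2020) | $\kappa^{-2/3}s^{2/3}n^{2/3}$ | any |
| Jang et al. (2022) | $\kappa^{-1/3}s^{2/3}n^{2/3}$ | any |
| **Lower bound** | | |
| Hao et al. (2020) | $\min\{\sqrt{dn},\ \kappa^{-1/3}s^{1/3}n^{2/3}\}$ | exponentially many |
| Jang et al. (2022) | $\kappa^{-1/3}s^{2/3}n^{2/3}$ for large $d$ | exponentially many |
| Theorem 3.2 | $\min\{s^{-\varepsilon}\sqrt{dn\min(s,\log K)},\ \kappa^{-1/3}s^{2/3}n^{2/3}\}$ | any $K\ge4d$ |

**Related work.** Hao et al. (2021) gave Bayesian upper bounds for both small and large $K$. Schwartz et al. (2025) gave a frequentist policy that adapts to the data regime. The data-poor guarantees of both papers assume sparse optimal actions. Our instance keeps the expensive informative actions of Hao et al. (2020) and the multi-task structure of Lattimore and Szepesvári (2020, Section 24.3). The low-regret actions, the prior and the information bound are different.

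The factor $s^2$ has the same origin here as in the estimation of a dense linear functional of a sparse vector (Cai and Low, 2004; Collier et al., 2017). Those lower bounds control an exponential moment of the overlap between two draws from a prior, and they concern nonadaptive observations. Lower bounds for adaptive sensing (Arias-Castro et al., 2013; Castro, 2014) concern the detection or recovery of the vector itself.

Three of our tools have antecedents elsewhere. The cancellation over subcubes in Claim 3.4 is the identity behind the decoder of Reed (1954). Random supports with exponential intersection tails were used in detection problems by Arias-Castro et al. (2008). Lemma A.1 is a version of the Fourier growth bound for decision trees (Tal, 2020; Sherstov et al., 2021) for real variables with unequal costs. Those papers also combine that bound with a random matrix.

## 2 Problem setting

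The learner is given a finite set $\mathcal A\subset[-1,1]^d$. In round $t\le n$ it plays $A_t\in\mathcal A$ and observes
$$Y_t=\langle A_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. The unknown parameter satisfies $\|\theta\|_0\le s$ and $\|\theta\|_1\le1$. The regret is
$$R_\theta(n)=n\max_{x\in\mathcal A}\langle x,\theta\rangle-\mathbb E\sum_{t=1}^n\langle A_t,\theta\rangle .$$

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector and $\sigma_{\min}$ for the smallest eigenvalue. Logarithms are natural unless a base is shown. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dn)$, but never of $\log K$. The symbol $\gtrsim$ hides a universal constant.

## 3 Minimax lower bound

**Definition 3.1.** Following Hao et al. (2020), let $C_{\min}(\mathcal A)=\max_\mu\sigma_{\min}(\mathbb E_{A\sim\mu}[AA^\top])$, where $\mu$ ranges over distributions on $\mathcal A$. The minimax regret is
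$$R^*=\sup_{\mathcal A:\ |\mathcal A|\le K,\ C_{\min}(\mathcal A)\ge\kappa}\ \ \inf_{\text{policy}}\ \sup_\theta R_\theta(n).$$

**Theorem 3.2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds. If $n\ge1$, $d\ge2$, $1000\log d\le s\le d$, $K\ge4d$ and $0<\kappa\le1/12$, then*
$$R^*\ \ge\ \frac{c_\varepsilon}{\log^4(dn)}\,\min\Big\{n,\ \ s^{-\varepsilon}\sqrt{dn\min(s,\log K)},\ \ \kappa^{-1/3}s^{2/3}n^{2/3}\Big\}.$$

The condition on $s$ excludes only the range in which powers of $s$ are themselves logarithmic factors.

**Remark 3.3.** With $O(d)$ actions, the learner needs only $O(\log d)$ bits to name the best one, and it need not learn the support. Our prior therefore assigns exponentially many parameters to each optimal action. It has to prevent two kinds of leakage. The other low-regret actions must not reveal where the signal lies. The informative actions must not reveal it either, although repeating a few of them measures the norm of the signal long before any one coordinate can be detected.

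*Proof of Theorem 3.2.* The two claims and the lemma stated along the way are proved in Appendix A.

**Step 1: a random sparse vector.** Let $\beta\ge1$ be the smallest integer for which $q=2^\beta$ satisfies $2\sqrt\beta\le q^{2\varepsilon}$. Let $M\ge0$ be an integer, chosen in Step 2, and put $s_0=q^M$.

A *block* is a set of $s_0^2$ coordinates, indexed by $z=(z_1,\dots,z_M)$ with $z_m\in\{0,1\}^{2\beta}$. We view them as the leaves of a tree of depth $M$ in which every internal node has $q^2$ children. A *pattern* is a sequence $I=(I_1,\dots,I_M)$ of $\beta$-element subsets of $[2\beta]$. Its character is the sign vector
$$\chi_I(z)=\prod_{m=1}^M\prod_{h\in I_m}(-1)^{z_{m,h}}.$$
Since $\binom{2\beta}{\beta}\ge4^\beta/(2\sqrt\beta)$, there are at least $s_0^{2-2\varepsilon}$ patterns.

Given $I$, grow a random subtree from the root. The children of a node at depth $m-1$ are partitioned into $q$ subcubes of size $q$, according to their bits outside $I_m$. Each retained node independently picks one of these subcubes uniformly and retains the children in it. Exactly $s_0$ leaves are retained. Let $u$ equal $\chi_I$ on these leaves and zero elsewhere, and let $\nu_I$ be the law of $u$.

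**Claim 3.4.** *Let $u,u'$ be independent draws from $\nu_I$.*

*(a) For every pattern $I'$, $\langle\chi_{I'},u\rangle=s_0\mathbf 1\{I'=I\}$.*

*(b) $\langle u,u'\rangle\ge0$, and $\mathbb Ee^{\lambda\langle u,u'\rangle}\le1+4\lambda$ for $0\le\lambda\le1/(8q(M+1))$.*

By (a), the characters form an ordinary multi-armed bandit, whatever the random support is. By (b), two draws rarely overlap in more than $O(qM)$ of their $s_0$ coordinates.

**Step 2: the hard instance.** For later use we carry an integer $b\in[s,d]$. The theorem needs only $b=d$. Let $g=\lceil240\log d\rceil$, and let $s',b',d'$ be the integer parts of $s/(4g)$, $b/(4g)$, $d/(4g)$. Then $1\le s'\le b'\le d'$. Set
$$\ell=\min\{s',\lfloor\log_d(K/4)\rfloor\}\ge1,$$
and let $M$ be the largest integer with $q^M\le\min\{s'/\ell,\sqrt{b'/\ell}\}$. Put
$$B=2\Big\lfloor\frac{d'}{\ell s_0^2}\Big\rfloor,\qquad k=B\binom{2\beta}{\beta}^M,\qquad d_0=(\ell B+1)s_0^2 .$$
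These choices give $2\le k\le d$, $3\le d_0\le3d'$, and
$$\ell k\ge d's^{-2\varepsilon},\qquad \ell^2s_0^2\ge\min\{s'^2,\ell b'\}/q^2. \tag{1}$$

*The prior.* Split the coordinates of $\mathbb R^{d_0}$ into $\ell$ *tasks* of $B$ blocks each, and one *decoy* block. In each task, use $i\in[k]$ to number the pairs consisting of a block and a pattern. Write $\chi_{j,i}$ and $\nu_{j,i}$ for the corresponding character and law in task $j$, extended by zeros to $\mathbb R^{d_0}$.

Let $L=C_1\log^4(2dn)$, with $C_1$ from Lemma 3.5 below. Fix
$$0<\tau\le\tau_{\max}:=1/(8\sqrt L\,\ell s_0).$$
Independently for each task $j$, draw $i_j^*$ uniformly from $[k]$ and then $u_j\sim\nu_{j,i_j^*}$. Independently, let $w$ be $\sqrt L\,\tau$ times the sum of $s_0$ independent, uniformly chosen basis vectors of the decoy block. Put
$$\vartheta=\tau\sum_{j=1}^\ell u_j+w,\qquad\text{so that}\qquad\|\vartheta\|_1=(\ell+\sqrt L)s_0\tau\le\tfrac14 .$$
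Let $U:\mathbb R^{d_0}\to\mathbb R^d$ repeat every coordinate $g$ times and pad with zeros. The last coordinate is unused because $gd_0<d$. The parameter is
$$\theta=\tfrac1gU\vartheta-\tfrac12e_d .$$
It satisfies $\|\theta\|_0\le g(\ell+1)s_0+1\le s$ and $\|\theta\|_1\le1$. Also $\langle Uy,\theta\rangle=\langle y,\vartheta\rangle$ for all $y$.

*The actions.* Let $\mathcal A=\mathcal S\cup\mathcal H\cup\mathcal F$, defined as follows.

- Let $\Delta=\min\{s_0\tau,\frac12\sqrt{k/n}\}$. The low-regret set $\mathcal S$ consists of the actions $x_{\mathbf i}=\frac{\Delta}{s_0\tau}U\sum_j\chi_{j,i_j}$ for $\mathbf i\in[k]^\ell$. Each has $g\ell s_0^2\le b$ nonzero entries. By Claim 3.4(a),
$$\langle x_{\mathbf i},\theta\rangle=\Delta\sum_{j=1}^\ell\mathbf 1\{i_j=i_j^*\}. \tag{2}$$
- Let $N=16d_0$ and $\gamma^2=144\kappa/g\le\kappa$. The informative set $\mathcal H$ consists of the actions $e_d+\gamma U\Gamma_a$, where $\Gamma_1,\dots,\Gamma_N$ are the rows of a matrix $\Gamma\in\mathbb R^{N\times d_0}$ chosen in Step 3. Their mean rewards are the entries of $\gamma\Gamma\vartheta-\frac12\mathbf 1$.
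- Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{range}(U)+\mathbb Re_d$. Take a Hadamard matrix of order in $[d,2d)$ and keep its first $d$ columns. The set $\mathcal F$ consists of $e_d$ and the vectors $\frac12\Pi h$ for the rows $h$. These actions serve only to make $\mathcal A$ well conditioned. Their means are $-\frac12$ and $0$, respectively.

The number of actions is at most $d^\ell+d+2d\le K$.

**Step 3: hiding the signal from the informative actions.** Let
$$n_1=\min\Big\{n,\ \Big\lfloor\frac1{10^4qL^2\kappa\tau^2}\Big\rfloor\Big\}.$$
Consider $N$ arms with standard Gaussian noise whose mean vector is drawn once at random. A *test* is a randomized procedure that makes at most $n_1$ adaptive pulls and then accepts or rejects. For random mean vectors $f,f'$, let $\operatorname{dist}(f,f')$ be the supremum over tests of the difference between the two acceptance probabilities.

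This distance obeys the triangle inequality. It does not increase when the same independent random vector is added to both arguments, because a test can sample that vector itself.

**Lemma 3.5.** *There is a universal $C_1\ge100$ with the following property. Let $n_1\ge1$ and $L\ge C_1\log^4(2Nn_1)$. Let $v,v'$ be independent copies of a random vector that takes finitely many values, all of Euclidean norm $\sigma>0$. Let $W\sim\mathcal N(0,I_N)$ be independent of them, and let $\omega\ge0$ satisfy $L\sigma^2\le\max\{\omega^2,1/n_1\}$. If $\Gamma$ has $N$ rows and independent standard Gaussian entries, then*
$$\mathbb E_\Gamma\operatorname{dist}\Big(\Gamma v+\omega W,\ \sqrt{\sigma^2+\omega^2}\,W\Big)\le\Big(\mathbb E\,e^{Ln_1|\langle v,v'\rangle|}-1\Big)^{1/2}.$$
*The distance is computed for fixed $\Gamma$, so the test may depend on $\Gamma$.*

The right-hand side is the classical second moment bound, at a signal-to-noise ratio larger by the factor $L$. The role of the decoy $w$ is to imitate the term $\omega W$. Put $\bar\sigma^2=(1+L)s_0\gamma^2\tau^2$ and
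$$\delta_{j,i}=\operatorname{dist}\big(\gamma\Gamma(\tau u+w),\ \bar\sigma W\big),\qquad u\sim\nu_{j,i}\text{ independent of }w.$$

**Claim 3.6.** *There is a matrix $\Gamma$ with distinct rows for which $\mathcal A\subset[-1,1]^d$, $C_{\min}(\mathcal A)\ge\kappa$ and $\frac1{\ell k}\sum_{j,i}\delta_{j,i}\le0.06$.*

Fix this matrix. Actions in $\mathcal H$ then have mean at most $-\frac12+\|\vartheta\|_1\le-\frac14$. The optimal action is therefore $x_{\mathbf i^*}$, with mean $\ell\Delta$.

**Step 4: bounding the regret.** Fix a policy. Let $T(\mathcal H)$ count its plays in $\mathcal H$, and let $T_{j,i}$ count its plays of actions $x_{\mathbf i}$ with $i_j=i$. Define
$$\mathcal D_{j,i}=\{T(\mathcal H)\le n_1\ \text{ and }\ T_{j,i}>n/2\}.$$
On every trajectory, the sum of the suboptimality gaps of the played actions is at least
$$\frac1\ell\sum_{j=1}^\ell\Big(\ell\Delta(n-T_{j,i_j^*})+\frac{T(\mathcal H)}4\Big)\ \ge\ \frac{\min\{\ell\Delta n,\ n_1+1\}}{4}\cdot\frac1\ell\sum_{j=1}^\ell\mathbf 1\big(\mathcal D_{j,i_j^*}^c\big). \tag{3}$$

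We compare three random environments. In all of them, the tasks other than $j$ are drawn from the prior and the means of $\mathcal F$ are unchanged.

- $\mathbb P_{j,i}$ is the true environment conditioned on $i_j^*=i$.
- $\mathbb Q_{j,i}$ is obtained by replacing $\gamma\Gamma(\tau u_j+w)$ with an independent $\bar\sigma W$ in the means of $\mathcal H$.
- $\mathbb Q_j$ is obtained from $\mathbb Q_{j,i}$ by deleting the $j$th term of (2). It does not depend on $i$.

By (2), the means outside $\mathcal H$ depend only on $\mathbf i^*$. A test that knows $j$ and $i$ can therefore draw the other tasks and simulate the policy, using its own pulls only for $\mathcal H$. It rejects if the policy asks for more than $n_1$ such pulls, and it accepts exactly on $\mathcal D_{j,i}$. Hence
$$\mathbb P_{j,i}(\mathcal D_{j,i})\le\mathbb Q_{j,i}(\mathcal D_{j,i})+\delta_{j,i}.$$

Condition on $W$ and the other tasks, and apply the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). This gives $\mathrm{KL}(\mathbb Q_j,\mathbb Q_{j,i})\le\frac12\Delta^2\,\mathbb E_{\mathbb Q_j}T_{j,i}$. For fixed $j$, the events $\mathcal D_{j,i}$ are disjoint and $\sum_iT_{j,i}\le n$. Pinsker's and Jensen's inequalities yield
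$$\frac1k\sum_{i=1}^k\mathbb Q_{j,i}(\mathcal D_{j,i})\le\frac1k+\frac\Delta2\sqrt{\frac nk}\le\frac34 .$$

By Claim 3.6, the last average in (3) has expectation at least $0.19$. Since $\ell\Delta\le1$, some parameter in the support of the prior has
$$R_\theta(n)\ge\frac1{24}\min\Big\{\ell s_0\tau n,\ \ \frac\ell2\sqrt{kn},\ \ \frac1{10^4qL^2\kappa\tau^2}\Big\}. \tag{4}$$

**Step 5: tuning the signal.** Take $\tau=\tau_*:=\min\{\tau_{\max},(qL^2\kappa\ell s_0n)^{-1/3}\}$. The third term in (4) is then at least $10^{-4}$ times the first, so
$$R_\theta(n)\gtrsim\min\Big\{\frac n{\sqrt L},\ \ \ell\sqrt{kn},\ \ \Big(\frac{\ell^2s_0^2}{qL^2\kappa}\Big)^{1/3}n^{2/3}\Big\}.$$
Each of $s',b',d'$ is within a factor $O(\log d)$ of $s,b,d$, and $\ell\gtrsim\min(s,\log K)/\log d$. With (1) and $b\ge s$, we obtain
$$R_\theta(n)\gtrsim\frac1{q\log^4(dn)}\min\Big\{n,\ \ s^{-\varepsilon}\sqrt{dn\min(s,\log K)},\ \ \Big(\frac{\min(s^2,b\log K)}\kappa\Big)^{1/3}n^{2/3}\Big\}. \tag{5}$$
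For $b=d$ the quantity $b\log K$ may be dropped, because $(d\log K)^{1/3}n^{2/3}\ge\min\{n,\sqrt{dn\log K}\}$. As $q$ depends only on $\varepsilon$, the theorem follows. ∎

**Remark 3.7 (minimum signal).** Hao et al. (2020, Section 5) obtain $\sqrt n$ regret on finite action sets when all nonzero entries of $\theta$ exceed a known level $\theta_{\min}$. The proof above limits what this assumption can achieve.

The nonzero entries of our parameters have magnitude at least $\tau/g$. If $\theta_{\min}\le1/(2s\sqrt L)$, then $g\theta_{\min}\le\tau_{\max}$, and we may take $\tau=\max\{\tau_*,g\theta_{\min}\}$ in (4). Theorem 3.2 therefore holds under the minimum signal condition, with one more term $\tilde\Omega(1/(\kappa\theta_{\min}^2))$ inside the minimum. In particular, the lower bound is unchanged up to logarithms when $\theta_{\min}\le(\kappa sn)^{-1/3}$.

## 4 Matching upper bound

Known algorithms attain each term of the lower bound.

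**Corollary 4.1.** *Under the conditions of Theorem 3.2, let*
$$\Psi=\min\Big\{n,\ \sqrt{dn\min(s,\log K)},\ \kappa^{-1/3}s^{2/3}n^{2/3}\Big\}.$$
*For each fixed $\varepsilon>0$, $R^*=\tilde O(\Psi)$ and $R^*=\tilde\Omega(s^{-\varepsilon}\Psi)$. If $n\ge s^2/\kappa$ and $d\ge s^{4/3+2\varepsilon}\kappa^{-2/3}n^{1/3}$, then $R^*=\tilde\Theta(\kappa^{-1/3}s^{2/3}n^{2/3})$ for every $K\ge4d$.*

*Proof.* Every policy has regret at most $2n$. In the setting of Section 2, the following guarantees are known.

- Phased elimination has regret $O(\sqrt{dn\log(Kn)})$ (Lattimore and Szepesvári, 2020, Chapter 22).
- The algorithm of Abbasi-Yadkori et al. (2012) has regret $\tilde O(\sqrt{sdn})$.
- Explore-then-commit with the estimator of Jang et al. (2022) has regret $\tilde O(C_{\min}^{-1/3}s^{2/3}n^{2/3})$.

Run the policy with the smallest guarantee. The lower bounds follow from Theorem 3.2, whose third term is the smallest under the last two conditions. ∎

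**Remark 4.2.** The last two terms of $\Psi$ cross at $n=\kappa^2d^3\min(s,\log K)^3/s^4$. Passing from exponentially to polynomially many actions thus brings the $\sqrt n$ regime forward by a factor of about $s^3$. Before that regime begins, it gives no polynomial gain.

## 5 Improved upper bound for sparse optimal actions

For $K=4d$, the optimal actions in our instance have about $\min(s^2,d)$ nonzero entries. We now show that they need to be this dense. Define $R_b^*$ like $R^*$, but allow only parameters for which some optimal action has at most $b$ nonzero entries.

The following algorithm estimates the value of each such action separately. It uses robust inverse-propensity estimates, as in Camilleri et al. (2021) and Jang et al. (2022).

> **Algorithm 1.** Let $G=8\lceil\log(Kn)\rceil$ and $n_*=(bG/\kappa)^{1/3}n^{2/3}$. Let $n_0$ be the least multiple of $G$ that is at least $n_*$.
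>
> 1. Choose $\mu$ with $\Sigma=\mathbb E_\mu[AA^\top]\succeq\kappa I$. Sample actions independently from $\mu$ for $\min\{n,n_0\}$ rounds.
> 2. Split these rounds into $G$ equal groups. For each $x\in\mathcal A$ with $\|x\|_0\le b$, take the median of the group averages of $x^\top\Sigma^{-1}A_tY_t$.
> 3. Play an action with the largest median in the remaining rounds.

**Theorem 5.1.** *Assume the conditions of Theorem 3.2 and $s\le b\le d$. If some optimal action is $b$-sparse, Algorithm 1 has regret at most $12n_*$. Moreover, $R_b^*$ equals*
$$\min\Big\{n,\ \ \sqrt{dn\min(s,\log K)},\ \ \kappa^{-1/3}\min(s^2,b\log K)^{1/3}n^{2/3}\Big\}$$
*up to powers of $\log(dn)$ and, in the middle term, a factor $s^\varepsilon$ for any fixed $\varepsilon>0$.*

*Proof.* If $n_*\ge n$, the first assertion is trivial. Otherwise $n_*\ge G$, so $n_0\le2n_*$. We may assume $n_0\le n$, since otherwise the regret is at most $4n_*$.

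For $b$-sparse $x$, the variable $x^\top\Sigma^{-1}A_tY_t$ has mean $\langle x,\theta\rangle$ and second moment at most $2x^\top\Sigma^{-1}x\le2b/\kappa$. By Chebyshev's inequality, each group average has error at most $2\sqrt{2bG/(\kappa n_0)}$ with probability at least $3/4$. By Hoeffding's inequality, the median exceeds this error with probability at most $e^{-G/8}\le1/(Kn)$. A union bound over the actions gives
$$R_\theta(n)\le2n_0+4n\sqrt{2bG/(\kappa n_0)}+2\le12n_* .$$
Together with Corollary 4.1, this proves the upper bound on $R_b^*$. The lower bound is (5), because all actions in $\mathcal S$ are $b$-sparse. ∎

**Remark 5.2.** For $b=s$ and polynomial $K$, the rate is $\min\{n,\sqrt{dn},\kappa^{-1/3}s^{1/3}n^{2/3}\}$. Apart from the cap at $n$, this is the expression in the lower bound of Hao et al. (2020). For polynomial $K$, the exponent of $s$ rises from $1/3$ to $2/3$ as $b$ rises from $s$ to $s^2$.

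## 6 Discussion

The dependence on $s$ and $n$ in the upper bound of Hao et al. (2020) cannot be improved, even for action sets that are barely large enough to span. Their conjectured improvement does hold when the action set is small and the optimal action is as sparse as the parameter.

Two gaps remain. We have not optimized the logarithms. We also do not know whether the factor $s^\varepsilon$ can be removed. It arises because the middle layer of a cube of dimension $2\beta$ contains only a fraction of order $\beta^{-1/2}$ of the cube, and this loss is paid at every level of the tree.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*.

Arias-Castro, E., Candès, E. J. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*.

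Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*.

Camilleri, R., Katz-Samuels, J. and Jamieson, K. (2021). High-dimensional experimental design and kernel bandits. *ICML*.

Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*.

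Hao, B., Lattimore, T. and Deng, W. (2021). Information directed sampling for sparse linear bandits. *NeurIPS*.

Hao, B., Lattimore, T. and Wang, M. (2020). High-dimensional sparse linear bandits. *NeurIPS*.

Jang, K., Zhang, C. and Jun, K.-S. (2022). PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Reed, I. S. (1954). A class of multiple-error-correcting codes and the decoding scheme. *IRE Transactions on Information Theory*.

Schwartz, L., Flynn, H. and Neu, G. (2025). Sparse optimistic information directed sampling. *NeurIPS*.

Sherstov, A., Storozhenko, A. and Wu, P. (2021). An optimal separation of randomized and quantum query complexity. *STOC*.

Tal, A. (2020). Towards optimal separations between quantum and randomized query complexities. *FOCS*.

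## Appendix A. Deferred proofs

### A.1 Proof of Claim 3.4

(a) The inner product is the sum of $\chi_I(z)\chi_{I'}(z)$ over the retained leaves. If $I'=I$, it equals $s_0$.

Otherwise, let $m$ be the last level with $I_m\ne I'_m$. The summand depends only on $z_1,\dots,z_m$, and every retained node at depth $m$ has exactly $q^{M-m}$ retained leaves below it. The sets $I_m$ and $I'_m$ have equal size, so there is some $h\in I_m\setminus I'_m$. Flipping the bit $z_{m,h}$ permutes the retained nodes at depth $m$ and changes the sign of the summand. The sum is therefore zero.

(b) The inner product counts the leaves retained in both draws. A node retained in both draws has $q$ children retained in both with probability $1/q$, and none otherwise. These events are independent across nodes. Thus $\langle u,u'\rangle$ is the size of generation $M$ of a critical Galton–Watson process. Iterating its generating function gives $\mathbb Ee^{\lambda\langle u,u'\rangle}=1+y_M$, where
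$$y_0=e^\lambda-1\le2\lambda,\qquad y_{m+1}=\frac{(1+y_m)^q-1}q .$$
If $qy_m\le1$, then $y_{m+1}\le(e^{qy_m}-1)/q\le y_m+qy_m^2$. By induction, $y_m\le2\lambda+16mq\lambda^2\le4\lambda$ for all $m\le M$. ∎

### A.2 A bound for adaptive queries

Let $(Z_x)$ be a finite family of independent random variables. Every integrable function $F$ of them has a unique Hoeffding decomposition $F=\sum_RF_R$. Here $F_R$ depends only on $(Z_x)_{x\in R}$ and has mean zero in each of these variables.

Give variable $x$ a cost $c_x>0$, and put $c_R=\prod_{x\in R}c_x$. A *query procedure with budget $C$* reveals variables adaptively, at total cost at most $C$. Let $\mathcal T$ be the $\sigma$-field of what it has seen when it stops.

**Lemma A.1.** *Let $p\ge2$ and $r\ge1$, and let $F=\sum_{|R|=r}F_R$ belong to $L_p$. For every query procedure with budget $C$,*
$$\big\|\mathbb E[F\mid\mathcal T]\big\|_2\le\Big(\frac{epC}r\Big)^{r/2}\Big(\sum_{|R|=r}c_R^{-p/2}\|F_R\|_p^p\Big)^{1/p}.$$

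*Proof.* Fix $\lambda>0$. For a function $H$ of the unrevealed variables, define
$$\Phi(H)=\Big(\sum_R\big(\lambda^{|R|}/c_R\big)^{p/2}\|H_R\|_p^p\Big)^{1/p}.$$
This is the norm of the family $(H_R)_R$ in a weighted direct sum of $L_p$ spaces, which is again an $L_p$ space. The term $R=\emptyset$ shows that $|\mathbb EH|\le\Phi(H)$.

Suppose the procedure reveals $Z_x=z$. The restricted function $H|_z$ has components $H_R+H_{R\cup\{x\}}(z,\cdot)$ for $R\not\ni x$. Write this family as $X+V(z)$, where $X=(H_R)_{R\not\ni x}$. Then $\|X\|\le\Phi(H)$, $\mathbb EV(Z_x)=0$, and
$$\mathbb E\|V(Z_x)\|^2\le\big(\mathbb E\|V(Z_x)\|^p\big)^{2/p}\le\frac{c_x}\lambda\Phi(H)^2 .$$
Lemma B.1 gives $\mathbb E\,\Phi(H|_{Z_x})^2\le e^{pc_x/\lambda}\Phi(H)^2$.

Now let $H$ be the current restriction of $F$, and let $c$ be the cost spent so far. The last inequality says that $e^{-pc/\lambda}\Phi(H)^2$ is a supermartingale. When the procedure stops, $c\le C$ and $\mathbb EH=\mathbb E[F\mid\mathcal T]$. Hence
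$$\|\mathbb E[F\mid\mathcal T]\|_2^2\le e^{pC/\lambda}\Phi(F)^2 .$$
Take $\lambda=pC/r$. ∎

### A.3 Proof of Lemma 3.5

Let $J=\lfloor\log_2n_1\rfloor+1$ and $p=2+\log(NJ)$. Choose $C_1$ so that $L\ge8e^3p^3J$. Write $\bar\sigma^2=\sigma^2+\omega^2$. Let $\mathbb P$ be the model with means $f=\Gamma v+\omega W$. Let $\mathbb Q$ be the model with means $f=\sigma\xi+\omega W$, where $\xi\sim\mathcal N(0,I_N)$ is independent of $W$. Under $\mathbb Q$, $f$ has the law of $\bar\sigma W$.

**Step 1: reduction to independent queries.** Divide the reward sequence of each arm into batches of sizes $c_j=2^j$, for $j=0,\dots,J-1$. Show the test a whole batch as soon as it asks for the first reward in it. The opened batches have total size at most $2n_1$. Given the sum of a batch, the individual rewards have a law that does not depend on $f$. We may therefore assume that the test observes only batch sums.

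For each arm $a$, apply Gram–Schmidt under $\mathbb Q$ to its batch sums, in order. This gives variables $Z_{a,0},\dots,Z_{a,J-1}$. All $NJ$ of them are independent standard Gaussians under $\mathbb Q$, and opening batch $j$ of arm $a$ is equivalent to revealing $Z_{a,j}$. After conditioning on its private randomness, the test is thus a query procedure with costs $c_j$ and budget $2n_1$.

Let $V_j\le\bar\sigma^2$ be the conditional variance of $f_a$ under $\mathbb Q$ given the batches before $j$. Then
$$\mathbb E_{\mathbb Q}[f_aZ_{a,j}]=\frac{\sqrt{c_j}\,V_j}{\sqrt{1+c_jV_j}}\le\min\{\sqrt{c_j}\,\bar\sigma^2,\ \bar\sigma\}.$$
The rewards depend on $\xi_a$ only through $f_a$, and $\mathbb E_{\mathbb Q}[\xi_a\mid f_a]=\sigma f_a/\bar\sigma^2$. So $\rho_j:=\mathbb E_{\mathbb Q}[\xi_aZ_{a,j}]$ satisfies
$$\rho_j^2\le\sigma^2\min\{c_j,\bar\sigma^{-2}\}\le1/L. \tag{6}$$
The last inequality uses $c_j\le n_1$ and the hypothesis on $\omega$. In particular, $\sum_j\rho_j^2<1$.

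**Step 2: expanding the likelihood ratio.** For fixed $v$, the model $\mathbb P$ is $\mathbb Q$ conditioned on $\xi=\Gamma v/\sigma$. By Lemma B.2(a), the density of $Z$ under $\mathbb P$ relative to $\mathbb Q$ is
$$\Lambda=\sum_\alpha C_\alpha(\Gamma)h_\alpha(Z),\qquad C_\alpha(\Gamma)=\mathbb E_v\prod_{a=1}^N\rho^{\alpha_a}\sqrt{\frac{|\alpha_a|!}{\alpha_a!}}\ h_{|\alpha_a|}\Big(\frac{\langle\Gamma_a,v\rangle}\sigma\Big).$$
Here $\alpha=(\alpha_{a,j})$ ranges over multi-indices, and $\alpha_a$ is the part belonging to arm $a$. The Hoeffding component $\Lambda_R$ is the sum over all $\alpha$ with support $R$. In particular, $\Lambda_\emptyset=1$.

For $x=(a,j)$, write $\rho_x=\rho_j$ and $c_x=c_j$. Put
$$y_x=p^2J\rho_x^2\,|\langle v,v'\rangle|/\sigma^2 .$$
By (6), $y_x\le\frac12$ and $y_x\le p^2Jc_x|\langle v,v'\rangle|$.

The rows of $\Gamma$ are independent, and the multinomial coefficient $|\alpha_a|!/\alpha_a!$ is at most $J^{|\alpha_a|}$. Lemma B.2(b) therefore gives
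$$p^{2|\alpha|}\,\mathbb E_\Gamma C_\alpha^2\le\mathbb E_{v,v'}\prod_xy_x^{\alpha_x}.$$

As functions of the Gaussian pair $(\Gamma,Z)$, the terms $C_\alpha h_\alpha$ are orthogonal. The term indexed by $\alpha$ lies in the Wiener chaos of order $2|\alpha|$. For $|R|=r$, Lemma B.2(c) gives
$$\|\Lambda_R\|_{L_p(\Gamma,Z)}^2\le\mathbb E_{v,v'}\prod_{x\in R}\frac{y_x}{1-y_x}\le c_R\,(2p^2J)^r\,\mathbb E|\langle v,v'\rangle|^r. \tag{7}$$

**Step 3: summing over levels.** For fixed $\Gamma$, the difference between the acceptance probabilities of any test is at most
$$\big\|\mathbb E_{\mathbb Q}[\Lambda-1\mid\mathcal T]\big\|_1\le\sum_{r\ge1}\Big(\frac{2epn_1}r\Big)^{r/2}\Big(\sum_{|R|=r}c_R^{-p/2}\|\Lambda_R\|_{L_p(Z)}^p\Big)^{1/p},$$
by Lemma A.1. The right-hand side does not depend on the test, so it bounds the distance.

There are at most $(NJ)^r\le e^{pr}$ sets of size $r$. Take the expectation over $\Gamma$, and use Jensen's inequality, (7) and $r^r\ge r!$. This yields
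$$\mathbb E_\Gamma\operatorname{dist}\le\sum_{r\ge1}\Big(\frac{(4e^3p^3Jn_1)^r\,\mathbb E|\langle v,v'\rangle|^r}{r!}\Big)^{1/2}\le\sum_{r\ge1}2^{-r/2}\Big(\frac{\mathbb E(Ln_1|\langle v,v'\rangle|)^r}{r!}\Big)^{1/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4 Proof of Claim 3.6

Draw $\Gamma$ with independent standard Gaussian entries. Its rows are almost surely distinct. We bound the probability that each of the other three properties fails.

**Distances.** If $n_1=0$, all distances vanish. Otherwise put $\zeta=L^2n_1\gamma^2\tau^2\le10^{-4}/q$. Since $N\le d$ and $n_1\le n$, our $L$ is admissible in Lemma 3.5.

The vector $\gamma w$ is a sum of $s_0$ independent copies of $v=\gamma\sqrt L\,\tau e$, where $e$ is uniform among $s_0^2$ basis vectors. We have $Ln_1\|v\|_2^2=\zeta\le1$, so Lemma 3.5 applies with $\omega=0$:
$$\mathbb E_\Gamma\operatorname{dist}(\Gamma v,\|v\|_2W)\le\Big(\frac{e^\zeta-1}{s_0^2}\Big)^{1/2}\le\frac{\sqrt{2\zeta}}{s_0}.$$
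Replacing the $s_0$ summands one at a time gives
$$\mathbb E_\Gamma\operatorname{dist}(\gamma\Gamma w,\omega W)\le\sqrt{2\zeta},\qquad\text{where }\omega^2=Ls_0\gamma^2\tau^2 .$$

Next apply Lemma 3.5 with this $\omega$ and $v=\gamma\tau u$, where $u\sim\nu_{j,i}$. Its hypothesis holds because $L\|v\|_2^2=\omega^2$. Since $L\ge8(M+1)$, Claim 3.4(b) applies with $\lambda=\zeta/L$, and
$$\mathbb E_\Gamma\operatorname{dist}(\gamma\tau\Gamma u+\omega W,\ \bar\sigma W)\le\sqrt{4\zeta/L}\le\sqrt\zeta .$$
The triangle inequality gives $\mathbb E_\Gamma\delta_{j,i}\le0.03$. By Markov's inequality, the average of the $\delta_{j,i}$ exceeds $0.06$ with probability at most $1/2$.

**Boundedness.** Actions in $\mathcal S$ lie in the cube because $\Delta\le s_0\tau$. The map $\Pi$ subtracts the average within each group of $g$ repeated coordinates and sets the last coordinate to zero, so $\mathcal F$ also lies in the cube. Since $\gamma^2\le12/g$, some entry of $\gamma\Gamma$ exceeds $1$ in magnitude with probability at most $2d^2e^{-g/24}\le0.01$.

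**Conditioning.** By Lemma B.3 with $t=2\sqrt{d_0}$, we have $\Gamma^\top\Gamma/N\succeq I/16$ except with probability $e^{-2d_0}\le0.01$. Assume this event.

Let $\mu$ give weight $1/3$ to each of three distributions: the point mass at $e_d$, the uniform distribution on $\mathcal H$, and the law of $\frac12\Pi h$ for a uniform Hadamard row $h$. Write $z=z'+\Pi z+z_de_d$ with $z'\in\operatorname{range}(U)$, so that $\|U^\top z\|_2^2=g\|z'\|_2^2$. Using $y^2+(y+y')^2\ge(y^2+y'^2)/3$, we get
$$\begin{aligned}3\,\mathbb E_\mu\langle A,z\rangle^2&=\frac14\|\Pi z\|_2^2+z_d^2+\frac1N\sum_{a=1}^N\big(z_d+\gamma\langle\Gamma_a,U^\top z\rangle\big)^2\\&\ge\frac14\|\Pi z\|_2^2+\frac13z_d^2+\frac{\gamma^2g}{48}\|z'\|_2^2\ \ge\ 3\kappa\|z\|_2^2 .\end{aligned}$$
Hence $C_{\min}(\mathcal A)\ge\kappa$.

The three failure probabilities sum to less than one, so a suitable $\Gamma$ exists. ∎

## Appendix B. Supporting lemmas

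**Lemma B.1** (smoothness of $L_p$; see Dümbgen et al., 2010). *Let $p\ge2$. Let $X$ be a fixed element of an $L_p$ space, and let $V$ be a random element of that space with mean zero. Then*
$$\mathbb E\|X+V\|^2\le\|X\|^2+(p-1)\,\mathbb E\|V\|^2 .$$

**Lemma B.2** (Hermite expansions; see Janson, 1997). *Let $h_m$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$, and let $h_\alpha(Z)=\prod_xh_{\alpha_x}(Z_x)$.*

*(a) (Mehler's formula.) Let $\xi\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I)$ be jointly Gaussian, with $\rho=\mathbb E[\xi Z]$ and $\|\rho\|_2<1$. The conditional density of $Z$ given $\xi$, relative to $\mathcal N(0,I)$, has the $L_2$ expansion*
$$\sum_{m\ge0}\|\rho\|_2^m\,h_m(\xi)\,h_m\Big(\frac{\langle\rho,Z\rangle}{\|\rho\|_2}\Big)=\sum_\alpha\rho^\alpha\sqrt{\frac{|\alpha|!}{\alpha!}}\,h_{|\alpha|}(\xi)\,h_\alpha(Z).$$

*(b) If $\xi,\xi'$ are jointly Gaussian standard variables with correlation $\varrho$, then $\mathbb E[h_m(\xi)h_m(\xi')]=\varrho^m$.*

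*(c) (Nelson's inequality.) If $F=\sum_mF_m$ with $F_m$ in the Wiener chaos of order $m$, then $\|F\|_p^2\le\sum_m(p-1)^m\|F_m\|_2^2$ for every $p\ge2$.*

**Lemma B.3** (Davidson and Szarek, 2001). *Let $N\ge d_0$ and $t>0$. The smallest singular value of an $N\times d_0$ matrix with independent standard Gaussian entries is at least $\sqrt N-\sqrt{d_0}-t$ with probability at least $1-e^{-t^2/2}$.*
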